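# Bayes-optimal Multi-object Detection and Tracking at Linear Cost in a Dense, Fast-mixing Limit with Steady Births

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable trackers for the Poisson measurement model keep one distribution per object. Little is known about the accuracy this sacrifices when many objects overlap in heavy clutter. We identify a strongly interacting regime in which the loss can be made arbitrarily small. It is a limit in which lifetimes, object density and clutter grow in proportion. Births arrive at a constant rate from a multi-Bernoulli model with known nominal tracks, and the nominal velocities are so widely spread that objects change neighbours at every scan. Existence, death time, rate, shape and a trajectory with process noise are all unknown. For every value of the remaining parameters, we prove that a message passing tracker recovers the exact per-object posteriors to any prescribed average Kullback–Leibler divergence. Its cost per object does not depend on the size of the scene. The joint posterior does not factorise in this limit. Nevertheless, the per-object Bayes risks equal those of a single object in coloured Gaussian noise, whose spectrum solves a fixed-point equation. The main step is a conservation law, which shows that steady births force this equation to have only one solution.

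## I. Introduction

High-resolution radar returns several points from each object, mixed with clutter and with points from other objects. The non-homogeneous Poisson process (NHPP) model [2] describes such data, but its exact posterior couples all objects that could have produced the same points. Practical trackers therefore truncate hypotheses [3], pass messages [4], or sample [5].

The PiVoT tracker of Gan et al. [1] handles a thousand objects in real time with a factorised approximation. To deal with uncertain existence, it replaces each neighbour of an object by an NHPP. Its authors argue that this step is nearly harmless for well-separated objects. The crowded scenes that motivate the method raise a more basic question: *when objects overlap heavily, can any tracker of linear cost match exact Bayesian inference?*

There is reason to doubt it. An object is easier to track when its neighbours are well tracked. Such feedback can create two self-consistent states, with an iterative method trapped in the worse one. We show that a steady flow of births removes this trap.

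**Theorem 1 (informal).** *In the dense, fast-mixing limit of Section II, with steady births around known nominal tracks, a fixed number of local message passing rounds gives the exact per-object posteriors to any prescribed average accuracy. The birth rate, the positive clutter level, and the scales of the measurement rates and process noise are arbitrary.*

### A. Related work

Belief propagation for single-scan point-object association converges [6], but need not give exact marginals. Local particle filters have dimension-free error bounds under a weak interaction condition [7]. Recovery results are known for matching two point clouds [8]. We know of no earlier proof that a scalable tracker attains the exact marginals for strongly interacting extended objects.

Our tracker uses soft interference cancellation with extrinsic messages, which comes from multiuser detection [9], [10]. Gaussian interference messages also appear in track-before-detect [11]. The reduction to a single-user channel, and the form of our potential, go back to [12], [13].

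The closest proofs are those of Montanari and Tse [14] and Guo and Wang [15] for sparse code-division multiple access. They show that belief propagation is optimal in parameter ranges without competing fixed points. From them we take the use of a local tree limit, and from [14] the idea of proving optimality by integrating information bounds.

Staggering transmissions in time is known to improve iterative decoding. This is spatial coupling [16], [17], [18], applied to multiple access by Truhachev and Schlegel [19]. Comparing a profile with its translates is a central idea of [16], [17]. Those works concern designed chains with scalar recursions, and mainly their thresholds as the chain grows. We need a statement on a finite time window, up to its last scan, with function-valued unknowns and at every parameter value.

### B. Contributions

Our main contribution is the optimality theorem above. Its proof has two further products: 1) a conservation law for the associated fixed-point equation, which implies uniqueness without a contraction condition; and 2) exact limits for the mutual information and the per-object Bayes risks. The information formula also shows that dependence between objects does not vanish.

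### C. Paper layout

Section II gives the model and Section III the tracker. Section IV states the results and their scope, and Section V concludes. Appendices A–C contain the proofs.

## II. Problem formulation

The surveillance region $\mathcal S$ is a $d$-dimensional torus of side $L$, with $d\ge1$. Scans $n=1,\dots,N=\lfloor hT\rfloor$ occur at times $t=n/T\in[0,h]$. The scene starts empty.

### A. Model for births and object features

At each scan, potential objects are born as a Poisson process of intensity $\beta$ per unit volume. Their expected total number is $K=\beta|\mathcal S|N$. We call them simply objects, although some do not exist.

Object $k$ has birth scan $n_k$, birth time $b_k=n_k/T$, age $a_{n,k}=(n-n_k)/T$, and nominal track
$$\mu_{n,k}=\mu_{n_k,k}+(n-n_k)v_k .$$
The velocities $v_k$ are independent $\mathcal N(0,V^2I)$. The birth scans and nominal tracks specify the means of the birth priors, and are known. All posteriors and mutual informations are conditional on them, and informations are then averaged over them.

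Everything unknown about object $k$ forms its *mark* $\xi_k$. Marks are drawn independently from a prior $\pi$ on a standard Borel space. A mark determines a jointly measurable *footprint* $f_\xi(a,y)\ge0$. This is the measurement intensity at age $a\in[0,h]$ and offset $y\in\mathbb R^d$ from the nominal track. The main example is
$$f_\xi(a,y)=E\,\mathbf 1\{a<\tau\}\,\Lambda\,\mathcal N\big(y;w(a),P^{-1}\big).\tag{1}$$
Here the existence indicator $E$ is Bernoulli with positive mean, the lifetime $\tau$ is exponential, the rate $\Lambda$ is Gamma, and the shape precision $P$ is Wishart. The deviation $w$ is an integrated Brownian motion with Gaussian initial position and velocity. These variables are independent.

This is the positional model of [1] with nearly constant velocity motion, static rates and shapes, and unit detection probability. In scan units, the process noise intensity is of order $T^{-3}$ and the birth velocity variance is of order $T^{-2}$.

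### B. Model for measurements

Given the marks, the scans $Y_n$ are independent NHPPs with intensities
$$\lambda_n(y)=\kappa T+\sum_{k:\,n_k\le n}f_{\xi_k}(a_{n,k},y-\mu_{n,k}),\tag{2}$$
where $\kappa T$ is the clutter intensity. To fit on the torus, footprints are cut off at offset $L/4$. We write $Y$ for all scans and $\boldsymbol\xi$ for all marks.

### C. Inference goal

We fix $\pi$ and $\beta,\kappa,h>0$, and take any sequence with
$$T\to\infty,\qquad \log V/\log T\to\infty,\qquad L\ge V.\tag{3}$$
The first condition makes the scene dense. The second makes short cycles of encounters between objects rare.

Let $p_k$ be the exact posterior of $\xi_k$ given $Y$. It includes the existence probability, the current state and the past trajectory. We seek distributions $q_k$ with small average Kullback–Leibler divergence (KLD),
$$\mathcal E=\frac1K\,\mathbb E\sum_k \mathrm{KL}(p_k\|q_k).\tag{4}$$

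## III. Inference challenges and solution

### A. Inference challenges and motivation

At each scan, an object overlaps on the order of $T$ others. The mean intensity is asymptotic to $T\sigma(t)$, where
$$\sigma(t)=\kappa+\beta\int_0^t\mathbb E\|f_\xi(a,\cdot)\|_1\,da\tag{5}$$
is nondecreasing. Treating neighbours as NHPPs with known intensities accounts for white noise at this level. However, errors in the estimated footprints add spatially correlated noise of the same order. Its spectrum $u$ depends on the tracking accuracy, which in turn depends on $u$.

### B. The single-object channel

Hats denote spatial Fourier transforms. The measure $d\omega$ includes the factor $(2\pi)^{-d}$, and $\iint$ means $\int_0^h dt\int d\omega$.

A *precision* is a measurable function $\Gamma(t,\omega)\in[0,1/\kappa]$, even in $\omega$, which acts as a Fourier multiplier. For an object born at time $b$, consider the observation
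$$Z=\Gamma^{1/2}f_\xi(\cdot-b,\cdot)+\text{standard white noise on }[b,h]\times\mathbb R^d.\tag{6}$$
Define
$$\iota_b(\Gamma)=I(\xi;Z),\qquad m_b(t,\omega;\Gamma)=\mathbb E\,\mathrm{Var}\big(\hat f_\xi(t-b,\omega)\mid Z\big),$$
with $m_b=0$ for $t<b$. The self-consistency condition is
$$u(t,\omega)=\beta\int_0^t m_b\Big(t,\omega;\frac1{\sigma+u}\Big)\,db.\tag{7}$$

### C. Message updates

Each round of the tracker uses a *rule*. A rule consists of a finite partition of the marks into cells $C_i$ of positive probability, together with templates $\phi_i(a,y)$, filters $g_i(b,t,y)$ and offsets $c_i(b)$. These are step functions, meaning finite linear combinations of indicators of bounded boxes. We require $\int g_i\,dy=0$.

For each scan $n\ge n_k$, object $k$ holds a footprint estimate $\phi_{n,k}$, initially zero. One round makes two parallel updates.

**Scan update.** Subtract the neighbours and filter the residual:
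$$z_{n,k}(i)=\frac1T\int g_i(b_k,n/T,y-\mu_{n,k})\Big[Y_n(dy)-\sum_{l\ne k}\phi_{n,l}(y-\mu_{n,l})\,dy\Big].\tag{8}$$

**Object update.** Combine the evidence from all other scans:
$$q_{n,k}(i)\propto\pi(C_i)\exp\Big(\sum_{n'\ne n}z_{n',k}(i)-c_i(b_k)\Big),\qquad \phi_{n,k}=\sum_iq_{n,k}(i)\,\phi_i(a_{n,k},\cdot).\tag{9}$$

After the last round, the weights $q_k(i)$ are formed as in (9) with no scan omitted. The output is $q_k=\sum_iq_k(i)\,\pi(\cdot\mid C_i)$.

Appendix B constructs the rules offline. If $f_i$ represents the footprints in $C_i$, then $g_i$ approximates the whitened matched filter $(\sigma+u)^{-1}f_i$, where $u$ is the current iterate of (7).

A gate contains $O(T)$ measurements and neighbours on average, and these can be found by spatial hashing. Each sum in (9) is a total minus one term. A fixed sequence of rules therefore takes $O(KT^2)$ expected operations. The cost per object and scan is proportional to the mean number of measurements in a gate, whatever the size of the scene.

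## IV. Theoretical analysis

**Assumption 1.** The footprint satisfies:

(a) $\sup_a\mathbb E\big(\|f_\xi(a,\cdot)\|_1+\|f_\xi(a,\cdot)\|_\infty\big)^4<\infty$;

(b) $\mathbb E\|f_\xi(a',\cdot)-f_\xi(a,\cdot)\|_p^2\to0$ as $a'\to a$, for every $a$ and $p=1,2$;

(c) $\mathrm{Var}\,\hat f_\xi(a,\omega)>0$ for almost every $(a,\omega)$.

*Remark 1.* Model (1) satisfies (a) because Gamma and Wishart laws have all moments. It is almost surely continuous at each fixed age, which then gives (b). For $a>0$, its transform vanishes with probability strictly between 0 and 1, which gives (c). The assumption also allows nonlinear motion and continuously varying rates and shapes.

Define
$$\mathcal D(u)=\log\Big(1+\frac u\sigma\Big)-\frac{u}{\sigma+u}.\tag{10}$$

**Theorem 1.** *Let Assumption 1 hold, fix any $\beta,\kappa,h>0$, and take the limit (3).*

*(i) Equation (7) has exactly one nonnegative solution $u_*$. Write $\Gamma_*=1/(\sigma+u_*)$.*

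*(ii) For every $\varepsilon>0$ there is a finite sequence of rules, depending only on $\varepsilon$ and the fixed model, for which the tracker (8)–(9) has $\limsup\mathcal E\le\varepsilon$.*

*(iii) The exact informations satisfy*
$$\frac1{|\mathcal S|T}\sum_kI(\xi_k;Y)\to\beta\int_0^h\iota_b(\Gamma_*)\,db,\tag{11}$$
$$\frac1{|\mathcal S|T}\,I(\boldsymbol\xi;Y)\to\Psi_*:=\beta\int_0^h\iota_b(\Gamma_*)\,db+\frac12\iint\mathcal D(u_*).\tag{12}$$

**Corollary 1.** *Under the same conditions, consider per-object losses with values in $[0,1]$ and finitely many actions.*

*(a) Decisions based on $q_k$ exceed the Bayes risk by at most $\sqrt{2\varepsilon}+o(1)$ per object on average.*

*(b) For a fixed loss depending on the mark and the action, the average Bayes risk converges to that of channel (6), with precision $\Gamma_*$ and known $b$ uniform on $[0,h]$.*

*(c) The expected KLD from the joint posterior to the closest product distribution, divided by $K$, tends to $(2\beta h)^{-1}\iint\mathcal D(u_*)>0$.*

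*Remark 2 (idea of the proof).* The information $I(\boldsymbol\xi;Y)$ can be added up scan by scan, or object by object in order of birth. A tracker bounds the first sum from above through its prediction error. It bounds the second from below through what it learns about each object. We show that the two bounds coincide. The reason is that observing for an extra time $\delta$, or revealing the objects born in the first $\delta$ units, improves the error profile by no more than a time shift of $\delta$. Hence the profile cannot jump.

*Remark 3 (steady births matter).* Suppose instead that all objects are born at time 0 with density $T/p$, and that $f_\xi=E\ell$, where $E\sim\mathrm{Ber}(p)$ and $\ell$ is a fixed Gaussian density. The analogue of (7) is $u=x|\hat\ell|^2$ with $x=F(x)$. Here $F(x)$ is the mean posterior probability of nonexistence for an existing object. That object's log-likelihood ratio is $\mathcal N(\gamma(x),2\gamma(x))$, where
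$$\gamma(x)=\frac h2\int\frac{|\hat\ell|^2}{\kappa+1+x|\hat\ell|^2}\,d\omega .$$
Choose $h$ so that $\gamma(1/2)=\log(1/p)$. As $p\to0$, we have $F(1/4)\to0$ and $F(3/4)\to1$. Since $F$ is increasing, for small $p$ it has fixed points in both $[0,1/4]$ and $[3/4,1]$.

*Remark 4 (scope).* The birth covariance may have any fixed size in the scaled units, and the birth probability may be any positive constant. Birth priors that are flat over the whole region, as recommended in [1], are not covered. Neither are Doppler measurements or independent missed detections at each scan. The tracker revisits the scans in its window, and we give no bound on the numbers of rounds and cells in terms of $\varepsilon$. The theorem makes no claim about PiVoT's own updates.

## V. Conclusion

In a dense, fast-mixing limit with steady births around known nominal tracks, exact per-object Bayesian inference can be approached at a cost linear in the number of objects. The tracker cancels neighbours using evidence from other scans and whitens the remaining interference. Steady births ensure that this iteration has no inferior fixed point. Flat birth priors and moderate velocity spreads remain open.

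## Appendix A. Conservation law and uniqueness

Throughout the appendices, $C$ denotes constants independent of $T,V,L$.

### 1) Preliminary lemma

We use the following identity [20], [21]. If $X$ is a square-integrable random element of a separable Hilbert space and $W$ is independent white noise, then
$$I(X;X+W)=\tfrac12\int_0^1\mathbb E\big\|X-\mathbb E[X\mid\sqrt s\,X+W]\big\|^2ds .$$

**Lemma 1.** *If $\Gamma\le\Gamma'$, then $m_b(\Gamma')\le m_b(\Gamma)$ and*
$$\tfrac12\iint m_b(\Gamma')(\Gamma'-\Gamma)\le\iota_b(\Gamma')-\iota_b(\Gamma)\le\tfrac12\iint m_b(\Gamma)(\Gamma'-\Gamma).\tag{13}$$
*Along a monotone sequence of precisions, $\iota_b$ and $m_b$ converge to their values at the limit. The posteriors can be coupled to converge in expected total variation. Finally, $m_b(\Gamma)>0$ almost everywhere on $\{t>b\}$.*

*Proof.* The channel with precision $\Gamma+s(\Gamma'-\Gamma)$ is equivalent to two channels with independent noises and precisions $\Gamma$ and $s(\Gamma'-\Gamma)$. This gives monotonicity. Applying the identity conditionally on the first channel gives
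$$\iota_b(\Gamma')-\iota_b(\Gamma)=\tfrac12\int_0^1\iint m_b\big(\Gamma+s(\Gamma'-\Gamma)\big)(\Gamma'-\Gamma)\,ds,$$
and (13) follows.

Since $m_b(0)$ is integrable, (13) gives continuity of $\iota_b$. The difference $\iota_b(\Gamma')-\iota_b(\Gamma)$ is the expected KLD between the two nested posteriors, so Pinsker's inequality gives convergence in total variation. Conditional means of bounded variables then converge in $L^2$. Truncation extends this to $\hat f_\xi(t-b,\omega)$.

The likelihood in (6) is positive, so the posterior is equivalent to $\pi$. Assumption 1(c) gives the last claim. ∎

### 2) Auxiliary problems

Let $b_0,h_0\in[0,h]$ and $\beta_0\in(0,\beta]$. In the *auxiliary problem* $(b_0,h_0,\beta_0)$, only scans up to time $h_0$ are used. Each object born after $b_0$ is independently *hidden* with probability $\beta_0/\beta$. All other marks are *revealed*. Revealed objects still produce measurements, so $\sigma$ is unchanged. Put
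$$\Gamma_u=\frac{\mathbf 1\{t\le h_0\}}{\sigma+u},\qquad \mathcal Mu=\beta_0\int_{b_0}^hm_b(\Gamma_u)\,db,$$
$$\Psi(u)=\beta_0\int_{b_0}^h\iota_b(\Gamma_u)\,db+\frac12\int_0^{h_0}\!\!\int\mathcal D(u)\,d\omega\,dt.\tag{14}$$
For $t>h_0$, the function $\mathcal Mu$ describes prediction error.

By Lemma 1, $\mathcal M$ is increasing and continuous along monotone sequences. Its iterates from $u=\infty$, meaning $\Gamma_u=0$, decrease to the largest fixed point $\overline u$. Its iterates from $u=0$ increase to the smallest fixed point $\underline u$.

As a function of $\gamma=1/(\sigma+u)$, the quantity $\mathcal D$ has derivative $-u$. Hence, for $u'\le u$ and $\gamma'=1/(\sigma+u')$,
$$u'(\gamma'-\gamma)\le\mathcal D(u)-\mathcal D(u')\le u(\gamma'-\gamma).\tag{15}$$

Extend spectra by zero to $t<0$. Every $u$ in the range of $\mathcal M$ satisfies $u\le C$, $\int u\,d\omega\le C$, and
$$\sup_\omega|u(t,\omega)-u(t-\delta,\omega)|+\int|u(t,\omega)-u(t-\delta,\omega)|\,d\omega\le\varpi(\delta).\tag{16}$$
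Here $\varpi(\delta)\downarrow0$ as $\delta\downarrow0$, and $\varpi$ does not depend on $t$, $u$ or the auxiliary problem. Indeed, births in $(t-\delta,t]$ contribute $O(\delta)$. For earlier births,
$$\big|m_b(t,\omega)^{1/2}-m_b(t-\delta,\omega)^{1/2}\big|^2\le\mathbb E\big|\hat f_\xi(t-b,\omega)-\hat f_\xi(t-\delta-b,\omega)\big|^2 .$$
Now apply Assumption 1(a) and (b). For the supremum use $|\hat f|\le\|f\|_1$. For the integral use the Cauchy–Schwarz inequality and Plancherel's identity.

Fix $\beta_0$. Let $u^{b_0,h_0}$ denote either the largest fixed point for all $(b_0,h_0)$, or the smallest for all $(b_0,h_0)$. Write $\Gamma^{b_0,h_0}$ and $\Psi^{b_0,h_0}$ for its precision and potential.

**Lemma 2 (sliding).** *Let $u=u^{b_0,h_0}$ and $u'=u^{b_1,h_1}$, where $b_1-b_0$ and $h_1-h_0$ lie in $[0,\delta]$. Then*
$$u(t-\delta,\omega)\le u'(t,\omega)\le u(t,\omega),\qquad \iint(u-u')^2\le C\delta\varpi(\delta).\tag{17}$$

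*Proof.* We show that the first relation holds for corresponding iterates $v,v'$ of the two problems. It holds initially, for either starting point. If it holds for $v,v'$, then their precisions satisfy $\Gamma\le\Gamma'$. Because $\sigma$ is nondecreasing, they also satisfy $\Gamma'(t,\cdot)\le\Gamma(t-\delta,\cdot)$ for $t\ge\delta$.

The prior does not depend on the birth time. Thus Lemma 1 gives
$$m_b(t,\omega;\Gamma')\le m_b(t,\omega;\Gamma),\qquad m_b(t,\omega;\Gamma')\ge m_{b-\delta}(t-\delta,\omega;\Gamma)\quad(b\ge\delta).$$
Integrate the first inequality over $b\ge b_1$ and the second over $b\ge b_0+\delta$. Since the birth rate is constant, this proves the relation for the next iterates, and hence for the limits.

By (16),
$$\iint(u-u')^2\le\varpi(\delta)\iint\big[u(t,\omega)-u(t-\delta,\omega)\big]=\varpi(\delta)\int_{h-\delta}^h\!\int u\,d\omega\,dt\le C\delta\varpi(\delta).\qquad∎$$

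### 3) The conservation law

Divide $[0,h]$ into blocks with endpoints $t_i=i\delta$. Define
$$A_\delta=\frac12\sum_i\int_{t_i}^{t_{i+1}}\!\!\int\log\Big(1+\frac{u^{0,t_i}}\sigma\Big)d\omega\,dt,\qquad B_\delta=\beta_0\sum_i\int_{t_i}^{t_{i+1}}\iota_b(\Gamma^{t_i,h})\,db.\tag{18}$$

**Proposition 1.** *For either family of fixed points, $A_\delta$ and $B_\delta$ both tend to $\Psi^{0,h}$ as $\delta\to0$.*

*Proof.* First let $u=u^{t_i,h}$ and $u'=u^{t_{i+1},h}$, with precisions $\Gamma\le\Gamma'$. Then
$$\Psi^{t_i,h}-\Psi^{t_{i+1},h}=\beta_0\int_{t_i}^{t_{i+1}}\iota_b(\Gamma)\,db-X_1+X_2,$$
where
$$X_1=\beta_0\int_{t_{i+1}}^h[\iota_b(\Gamma')-\iota_b(\Gamma)]\,db,\qquad X_2=\tfrac12\iint[\mathcal D(u)-\mathcal D(u')].$$
By (13) and the fixed-point equations, $X_1$ lies between $\frac12\iint u'(\Gamma'-\Gamma)$ and $\frac12\iint u(\Gamma'-\Gamma)$. By (15), so does $X_2$. Therefore
$$|X_1-X_2|\le\frac1{2\kappa^2}\iint(u-u')^2\le C\delta\varpi(\delta).$$
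Summing over $i$ and using $\Psi^{h,h}=0$ gives $|B_\delta-\Psi^{0,h}|\le C\varpi(\delta)$.

Next let $u=u^{0,t_i}$ and $u'=u^{0,t_{i+1}}$. The first term of (14) increases by an amount between $\frac12\iint u'(\Gamma'-\Gamma)$ and $\frac12\iint u(\Gamma'-\Gamma)$. The part over $[0,t_i]$ cancels the change in $\mathcal D$ as above, up to $C\delta\varpi(\delta)$.

On the new block, $\Gamma=0$ and
$$u'\Gamma'+\mathcal D(u')=\log(1+u'/\sigma).$$
Also $\int(u-u')\,d\omega\le\varpi(\delta)$, so exchanging $u$ and $u'$ on this block costs at most $C\delta\varpi(\delta)$. Thus $\Psi^{0,t_{i+1}}-\Psi^{0,t_i}$ equals the $i$-th term of $A_\delta$ up to $C\delta\varpi(\delta)$. Sum over $i$ and use $\Psi^{0,0}=0$. ∎

### 4) Proof of Theorem 1(i)

Overlines and underlines refer to the two families. Since $\overline u\ge\underline u$, we have $\overline A_\delta\ge\underline A_\delta$, and hence $\overline\Psi^{0,h}\ge\underline\Psi^{0,h}$.

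For $b\in[t_i,t_{i+1}]$, Lemma 2 and (16) give $|\Gamma^{t_i,h}-\Gamma^{b,h}|\le\varpi(\delta)/\kappa^2$. By (13) and Proposition 1, each family therefore satisfies
$$\Psi^{0,h}=\beta_0\int_0^h\iota_b(\Gamma^{b,h})\,db.$$
This integrand is at least as large for the smallest fixed point as for the largest. Together with $\overline\Psi^{0,h}\ge\underline\Psi^{0,h}$, this forces the integrands to agree for almost every $b$.

For such $b$, the lower bound in (13) and the positivity of $m_b$ give $\overline u^{b,h}=\underline u^{b,h}$ almost everywhere on $\{t>b\}$. Both vanish elsewhere. Let $b\to0$ and use Lemma 2 to obtain $\overline u^{0,h}=\underline u^{0,h}$ almost everywhere. Applying $\mathcal M$ gives equality everywhere. The argument holds for every $\beta_0\le\beta$. ∎

**Lemma 3.** *Let $u_0$ and $\Psi_0$ be the fixed point and potential of the problem $(0,h,\beta_0)$. Then $u_0\uparrow u_*$ as $\beta_0\uparrow\beta$, and*
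$$\Psi_*-\Psi_0\le(\beta-\beta_0)\int_0^h\iota_b(\Gamma_{u_0})\,db.\tag{19}$$

*Proof.* The iterates, and hence $u_0$, increase with $\beta_0$. The limit solves (7) by Lemma 1, so it equals $u_*$.

Now use $\mathcal M$ and $\Psi$ for the problem $(0,h,\beta)$. Since $\mathcal Mu_0\ge u_0$, the iterates from $u_0$ increase to $u_*$. For consecutive iterates $v\le v^+=\mathcal Mv$, inequalities (13) and (15) give
$$\beta\int_0^h[\iota_b(\Gamma_v)-\iota_b(\Gamma_{v^+})]\,db\ge\tfrac12\iint v^+(\Gamma_v-\Gamma_{v^+})\ge\tfrac12\iint[\mathcal D(v^+)-\mathcal D(v)].$$
So $\Psi$ decreases along the iteration, and $\Psi_*\le\Psi(u_0)$ by dominated convergence. This is (19). ∎

## Appendix B. Analysis of the message updates

Fix an auxiliary problem and a finite sequence of rules. Scores are computed only for scans up to $h_0$, but messages are sent to all scans. A revealed object puts all its weight on its true cell.

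Choose $R$ so that all filters and templates vanish for $|y|>R$. By Assumption 1, the cut-off at $L/4$ changes footprints by $o(1)$ in mean square, in both $L^1$ and $L^2$ and uniformly in age. It therefore affects none of the limits below.

### 1) Reduction to a tree

Regard an object's own measurement offsets at all scans as part of its data. The *gate* $(k,n)$ is the ball of radius $R$ about $\mu_{n,k}$ at scan $n$. Another object *influences* this gate if its nominal position is within $2R$ of the centre, or if one of its measurements falls inside.

The *tree model* starts from a root object and its gates. Each gate receives independent clutter and an independent Poisson process of influencing objects, with the intensity they have in the actual model. An object found at scan $n$ opens its gates at all other scans. This continues for as many generations as the messages require. We also allow the root to be a single gate with no owner.

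**Lemma 4.** *Let $F$ depend on the root's mark, the measurements in the root gates, and the offsets and messages of the objects influencing those gates. Let $\nu$ count these measurements and objects, and suppose $|F|\le T^C(1+\nu)^2$. Then the expectations of $F$ in the actual and tree models differ by $o(1)$, uniformly in the root's scan index.*

*Proof.* By Slivnyak's theorem, the objects other than the root form the original Poisson process. Explore it gate by gate. On unexplored parts of its space it remains Poisson, so the exploration can be coupled with the tree.

The coupling succeeds unless a tree object $l$ influences a tree gate $(k,n)$, with $k\ne l$, other than the gate where $l$ was found. This event also covers overlaps between tree gates.

In the tree, the non-root velocities are independent of each other and of all offsets, marks and birth scans. We claim that $\mu_{n,l}-\mu_{n,k}$ contains a nonzero integer multiple of one of them. There are three cases.

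- If $l$ is not a descendant of $k$, take $v_k$. Object $k$ was found at a scan other than $n$.
- If $l$ is a descendant found at a scan other than $n$, take $v_l$.
- If $l$ is a descendant found at scan $n$, take the velocity of its parent. That parent is a proper descendant of $k$ and was found at a different scan.

Such a multiple has density at most $CV^{-d}$ on the torus. So the nominal position of $l$, or any one of its measurements, comes within $2R$ of the gate centre with probability at most $CV^{-d}$.

Each object opens at most $N$ gates, and each gate has a Poisson number of children with mean $O(T)$. By Assumption 1(a), the expected number of pairs to check is at most $T^C$. The failure probability is thus at most $T^CV^{-d}$, which is smaller than every power of $1/T$ by (3). In both models $\mathbb E\nu^4\le T^C$, and the Cauchy–Schwarz inequality finishes the proof. ∎

### 2) Gaussian limit

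Define limit weights and spectra round by round. Let $\tilde u$ be the spectrum left by the previous round. A hidden object born at $b$ receives
$$z_i=\int_b^{h_0}\!\!\int g_i(b,t,y)f_\xi(t-b,y)\,dy\,dt+W_i,\qquad \mathbb E W_iW_j=\int_b^{h_0}\!\!\int(\sigma+\tilde u)\,\hat g_i\overline{\hat g_j}\,d\omega\,dt.\tag{20}$$
Here $W$ is centred Gaussian and independent of $\xi$, and the integrals are zero if $b>h_0$.

The weights are $q_b(i)\propto\pi(C_i)e^{z_i-c_i(b)}$. We identify them with a distribution on marks as in Section III-C. Revealed objects have point-mass weights. The round leaves the spectrum
$$\tilde u^+(t,\omega)=\beta\int_0^t\mathbb E\Big|\hat f_\xi(t-b,\omega)-\sum_iq_b(i)\hat\phi_i(t-b,\omega)\Big|^2db,\tag{21}$$
where the expectation includes the hidden or revealed status. Initially the templates are zero.

**Lemma 5.** *In the tree model, for almost every $b$, the weights of an object born at scan $\lfloor bT\rfloor$ converge in law to $q_b$, jointly with its mark. This holds with or without one scan omitted. For hidden objects, $\mathbb E\log\frac{dq_k}{d\pi}(\xi_k)$ converges boundedly to its limit value. The finite-$T$ version of (21), with actual messages and a sum over birth scans, converges to $\tilde u^+$ in $L^1(dt\,d\omega)$.*

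*Proof.* Use induction on the round. The object's own measurements contribute the first term of (20), up to $o(1)$ in mean square. This follows from Assumption 1(b) and a conditional variance of mean $O(1/T)$.

The rest of the summed score is independent of the object's mark. It is a Poisson sum over clutter points and neighbours. At a given scan, a neighbour at offset $x$, with measurement offsets $\mathcal Y$, footprint $f$ and message $\phi$, contributes $\zeta/T$. For a filter $g$,
$$\zeta=\sum_{y\in\mathcal Y}g(x+y)-\int g(x+y)\phi(y)\,dy.$$
Objects that do not influence the gate contribute zero, so we may let $x$ range over $\mathbb R^d$.

The message omits this scan. Given the neighbour's mark, it is therefore independent of $x$ and $\mathcal Y$. Since $\int g=0$,
$$\int\mathbb E\zeta\,dx=0,\qquad\int\mathbb E\zeta^2dx=\int|\hat g|^2\Big(\mathbb E\|f\|_1+\mathbb E|\hat f-\hat\phi|^2\Big)d\omega .$$
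Both $\sup_x|\zeta|$ and $\int|\zeta|\,dx$ are at most $C(1+|\mathcal Y|)$. Hence $\int\mathbb E|\zeta|^p dx\le C$ for $p=3,4$.

Sum over the $O(T^2)$ pairs of scans and neighbour birth scans, and add the clutter. By induction the covariance converges to that in (20). The third-order remainder in the log characteristic function of the Poisson sum is $O(T^2T^{-3})$. Applying this to linear combinations of the filters proves the Gaussian limit.

The scores have bounded second moments, and the log weights are Lipschitz functions of them. This gives convergence of the expected logarithms. We may couple the weights to converge in probability while keeping the mark fixed. The residual footprints then converge in mean square for almost every $(b,t)$. Plancherel's identity and dominated convergence give the claim about (21). ∎

### 3) Choice of rules

**Proposition 2.** *For every auxiliary problem and $\eta>0$, there is a finite sequence of rules whose final spectrum and hidden-object weights satisfy*
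$$\iint|\tilde u-\overline u|\le\eta,\qquad\int_{b_0}^h\Big|\mathbb E\log\frac{dq_b}{d\pi}(\xi)-\iota_b(\Gamma_{\overline u})\Big|\,db\le\eta.\tag{22}$$
*Moreover, $q_b$ can be coupled with the posterior of (6) at precision $\Gamma_{\overline u}$ so that their expected total variation distance, integrated over $b\ge b_0$, is at most $\eta$.*

*Proof.* Let $u$ be an iterate of $\mathcal M$ from $\infty$, and put $\Gamma=\Gamma_u$. We construct a rule for which the three bounds hold with $\mathcal Mu$ and $\Gamma$ in place of $\overline u$ and $\Gamma_{\overline u}$, provided the incoming spectrum is close enough to $u$ in $L^1$. For $u=\infty$ the filters are zero and no proviso is needed.

This suffices. By Lemma 1, finitely many iterations approximate the limit, and we can choose their rules from last to first.

The footprint is a square-integrable random element of $L^2([0,h]\times\mathbb R^d)$. Choose a finite partition and step templates with $\mathbb E\|f_\xi-\phi_{i(\xi)}\|^2\le\eta_1$, where $i(\xi)$ is the cell of $\xi$. Keep these templates, refine the partition, and choose representatives $f_i$ with $\mathbb E\|f_\xi-f_{i(\xi)}\|^2\le\eta_2$.

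First use the ideal choices $g_i=\Gamma f_i$ and $c_i=\frac12\|\Gamma^{1/2}f_i\|^2$, with $f_i$ shifted to birth time $b$, and take $\tilde u=u$. Let $\mathcal L$ be the log-likelihood of channel (6) and $p_b$ its posterior. Then $q_b$ is obtained by using $\tilde{\mathcal L}$, in which each footprint is replaced by its representative. Thus
$$\mathrm{KL}(p_b\|q_b)=\int(\mathcal L-\tilde{\mathcal L})\,dp_b+\log\int e^{\tilde{\mathcal L}-\mathcal L}\,dp_b .$$
Given the true mark $\xi$, the variable $(\tilde{\mathcal L}-\mathcal L)(\xi)$ is $\mathcal N(-s/2,s)$, where $s=\|\Gamma^{1/2}(f_\xi-f_{i(\xi)})\|^2$. Its exponential has mean one. Jensen's inequality therefore gives
$$0\le\iota_b(\Gamma)-\mathbb E\log\frac{dq_b}{d\pi}(\xi)=\mathbb E\,\mathrm{KL}(p_b\|q_b)\le\frac{\eta_2}{2\kappa}.$$

Pinsker's inequality now bounds the total variation distance. It also shows that $\sum_iq_b(i)\phi_i$ differs from the exact posterior mean by at most
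$$\sqrt{\eta_1}+\max_i\|\phi_i\|\sqrt{\eta_2/\kappa}$$
in root mean square. Revealed objects have error at most $\sqrt{\eta_1}$. Taking $\eta_1$ and then $\eta_2$ small makes (21) close to $\mathcal Mu$ in $L^1$.

It remains to remove the ideal choices. Step functions with zero spatial integral are dense in $L^2$, since a nonzero integral can be cancelled on a very large box. Approximate $g_i$ by such functions in $L^2(db\,dt\,dy)$, and $c_i$ by step functions in $L^2(db)$. Since $u$ is bounded, this changes $z_i-c_i$ arbitrarily little in mean square, integrated over $b$.

With the filters now fixed, replacing $u$ by $\tilde u$ changes each covariance in (20) by at most $C\iint|\tilde u-u|$. The Gaussian vectors can then be coupled to be close in mean square. The weights and their logarithms are Lipschitz in the scores, so all three bounds persist. ∎

## Appendix C. Proof of Theorem 1

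### 1) Counting information by scans

The next lemma uses a discrete form of the relation between information and estimation in Poisson channels [22].

**Lemma 6.** $\limsup I(\boldsymbol\xi;Y)/(|\mathcal S|T)\le\Psi_*$.

*Proof.* Fix a block $(t_i,t_{i+1}]$. Run the rules of Proposition 2 for the problem $(0,t_i,\beta)$, and let $\tilde u$ be the final spectrum. For a scan $n$ in the block, set
$$\bar\lambda(y)=\alpha_n+\sum_k\phi_{n,k}(y-\mu_{n,k}).$$
The constant $\alpha_n=O(T)$ is chosen so that $\bar\lambda$ and $\lambda=\lambda_n$ have equal means in the tree model. This prediction uses only earlier scans.

Split $Y_n$ at random into $r$ groups. Given the marks, they are independent NHPPs of intensity $\lambda/r$. Let $Y'$ be the union of the first $j$ groups, where $0\le j<r$, and put $s=j/r$. For a step kernel $\chi(t,y)$ depending on $j$, define
$$\tilde\lambda=\bar\lambda+\chi*(Y'-s\bar\lambda),\qquad\lambda^\circ=\max(\kappa T,\tilde\lambda),$$
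where the convolution is spatial.

The conditional information in group $j+1$ is at most the expected KLD from its law given the marks to any law chosen from the earlier data. Choosing the NHPP of intensity $\lambda^\circ/r$ gives the bound
$$\frac1r\,\mathbb E\int_{\mathcal S}\psi(\lambda,\lambda^\circ)\,dy,\qquad\psi(x,x')=x\log\frac x{x'}-x+x'\le\frac{(x-x')^2}{2\min(x,x')}.\tag{23}$$

By stationarity it suffices to integrate over a unit cube $Q$. We may do so in the tree model, with the root's neighbours extended over all space. Indeed, $\mathbb E(\lambda\log\lambda-\lambda)$ is the same in both models. The remaining part of $\mathbb E\int_Q\psi$ is the expectation of
$$\int_Q\lambda^\circ\,dy-r\sum_{y\in Q\cap\text{group }j+1}\log\lambda^\circ(y),$$
to which Lemma 4 applies after enlarging $R$.

In the tree, $\lambda(y)$ and $\tilde\lambda(y)$ are constants plus Poisson sums. They have common mean $T(\sigma+o(1))$, and second and fourth cumulants $O(T)$. Since $\lambda\ge\kappa T$, we have $|\lambda-\lambda^\circ|\le|\lambda-\tilde\lambda|$. Also
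$$\frac1{\min(\lambda,\lambda^\circ)}\le\frac1{\mathbb E\lambda}+\frac{|\lambda-\mathbb E\lambda|+|\tilde\lambda-\mathbb E\lambda|}{(\kappa T)^2}.$$
Therefore
$$\mathbb E\psi(\lambda,\lambda^\circ)\le\frac{\mathbb E(\lambda-\tilde\lambda)^2}{2\,\mathbb E\lambda}+O(T^{-1/2}).$$

Now write
$$\lambda-\tilde\lambda=\big[(\lambda-\bar\lambda)-s\chi*(\lambda-\bar\lambda)\big]-\chi*(Y'-s\lambda).$$
The last term has mean zero given the positions, marks and messages, so the two terms are uncorrelated. The spectral density of $\lambda-\bar\lambda$ is $T$ times the finite-$T$ version of (21). By Lemma 5, the normalised information in the block has upper limit at most
$$\frac1r\sum_{j=0}^{r-1}\int_{t_i}^{t_{i+1}}\!\!\int\frac{|1-s\hat\chi|^2\tilde u+s\sigma|\hat\chi|^2}{2\sigma}\,d\omega\,dt.$$

This expression is continuous in the kernels in $L^2$, because $\tilde u$ is bounded and integrable. Let $\hat\chi$ approach $\tilde u/(\sigma+s\tilde u)$. The integrand becomes $\tilde u/[2(\sigma+s\tilde u)]$. As $r\to\infty$, its average over $j$ tends to $\frac12\log(1+\tilde u/\sigma)$.

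Let $\eta\to0$ in (22) and sum over the blocks. The resulting bound is $A_\delta$, which tends to $\Psi_*$ by Proposition 1. ∎

### 2) Counting information by births

**Lemma 7.** *In the problem $(0,h,\beta_0)$, with hidden marks $\boldsymbol\xi_{\rm hid}$ and revealed marks $\boldsymbol\xi_{\rm rev}$,*
$$\liminf\frac{I(\boldsymbol\xi_{\rm hid};Y\mid\boldsymbol\xi_{\rm rev})}{|\mathcal S|T}\ge\Psi_0 .$$

*Proof.* Apply the chain rule to the blocks of birth times, oldest first. Since marks are independent, the information about a block is at least the sum of the informations about its members.

For any distribution $q$ computed from the available data,
$$I(\xi_k;\text{data})=\mathbb E\log\frac{dq}{d\pi}(\xi_k)+\mathbb E\,\mathrm{KL}(\text{posterior}\,\|\,q).\tag{24}$$
For births in $(t_i,t_{i+1}]$, the available data are exactly those of the problem $(t_i,h,\beta_0)$. Use the tracker of Proposition 2 for that problem, and drop the KLD in (24). Lemmas 4 and 5, followed by $\eta\to0$, give the lower bound $B_\delta$. This tends to $\Psi_0$ by Proposition 1. ∎

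### 3) Proof of Theorem 1(ii) and (iii)

Lemmas 6 and 7 with $\beta_0=\beta$ prove (12).

For $\beta_0<\beta$, each mark is revealed independently with probability $1-\beta_0/\beta$. Independence of the marks and the chain rule give
$$\Big(1-\frac{\beta_0}\beta\Big)\sum_kI(\xi_k;Y)\le I(\boldsymbol\xi_{\rm rev};Y)=I(\boldsymbol\xi;Y)-I(\boldsymbol\xi_{\rm hid};Y\mid\boldsymbol\xi_{\rm rev}).$$
By Lemmas 6, 7 and 3,
$$\limsup\frac1{|\mathcal S|T}\sum_kI(\xi_k;Y)\le\frac{\beta(\Psi_*-\Psi_0)}{\beta-\beta_0}\le\beta\int_0^h\iota_b(\Gamma_{u_0})\,db.$$
As $\beta_0\uparrow\beta$, the right side tends to $\beta\int_0^h\iota_b(\Gamma_*)\,db$.

Now take the tracker of Proposition 2 for the original problem $(0,h,\beta)$, in which nothing is revealed. By Lemmas 4 and 5,
$$\liminf\frac1{|\mathcal S|T}\,\mathbb E\sum_k\log\frac{dq_k}{d\pi}(\xi_k)\ge\beta\int_0^h\iota_b(\Gamma_*)\,db-\beta\eta.$$
Combining these two bounds with (24) proves (11), since $\eta$ is arbitrary. It also gives $\limsup\mathcal E\le\eta/h$, because $K/(|\mathcal S|T)\to\beta h$. Take $\eta=h\varepsilon$. ∎

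### 4) Proof of Corollary 1

By the Pinsker and Jensen inequalities, the average total variation distance between $p_k$ and $q_k$ is at most $\sqrt{\mathcal E/2}$. Acting on $q_k$ increases the risk by at most twice that distance, which gives (a).

The minimum expected loss is 1-Lipschitz in total variation and is a continuous function of the weights. Lemmas 4 and 5 and Proposition 2 therefore give (b) as $\eta\to0$.

The closest product to the joint posterior is $\prod_kp_k$. Since the prior is a product, the expected KLD equals $I(\boldsymbol\xi;Y)-\sum_kI(\xi_k;Y)$. Subtracting (11) from (12) gives the limit in (c). It is positive because $u_*>0$ almost everywhere by Lemma 1. ∎
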